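\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{On Sharp Sampling Thresholds for Robust Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic $d\times N$ matrix of rank $r$ is sampled at $l$ random positions in each column. An adversary who sees the samples corrupts up to $g$ of them per column and a bounded fraction per row. We show that the parameter count gives the threshold for unique recovery. Put $t=l-r-g$ if the noise values are generic, and $t=l-r-2g$ if they are arbitrary. For wide matrices, $t\ge1$ and $N>r\lceil (d-r)/t\rceil$ suffice, whereas $Nt\ge r(d-r)$ is necessary. In particular, once $l$ exceeds a constant and the rows are sampled often enough, generic noise is corrected from $r+g+1$ samples per column and $r(d-r)+1$ columns. Neither number can be lowered. For $\log^{34}d\le r\le d/\log^{34}d$ the count is asymptotically sharp at every aspect ratio, including square matrices, up to the optimal corrupted fractions $1/2$ and $1/4$.
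\end{abstract}

\section{Introduction}

Robust matrix completion asks for a low-rank matrix given some of its entries, an unknown subset of which are wrong. Efficient algorithms for incoherent matrices tolerate a worst-case fraction of order $1/r$ of errors in each row and column \cite{chen,cgj}. The subject of this letter is the underlying identifiability question: how many samples determine a generic matrix in the presence of such errors?

Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} studied the noiseless question and obtained the bound $O(\max\{r,\log d\})$ per column. Tsakiris \cite{tsakiris} revisited their analysis and gave families of completable patterns. The work closest to this letter is that of Ashraphijuo, Aggarwal and Wang \cite{aaw}, who allow $g$ generic errors per column. For $r\le d/6$, their Theorem 6 asserts unique recovery with probability $1-\delta$ when $N\ge(r+1)(d-r)$ and
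\begin{multline}\label{old}
l-12(g+1)\log\tfrac{l}{g+1}\\
>\max\{12(\log\tfrac d\delta+g+1),\,2r,\,r+g+1\}.
\end{multline}

We replace this condition by matching upper and lower bounds: a generic error costs one sample, and an arbitrary error costs two. For wide matrices, the necessary and the sufficient numbers of columns differ by at most $r$. They coincide for generic noise when $l-r-g$ divides $d-r$. At general aspect ratios, correcting a fraction $\gamma$ of each row and column takes
\begin{equation}\label{capacity}
(1+o(1))\frac{r(d+N)}{1-\gamma}\quad\text{or}\quad(1+o(1))\frac{r(d+N)}{1-2\gamma}
\end{equation}
samples in total, for generic and arbitrary noise respectively. Unlike \cite{aaw}, we also bound the number of errors in a row. Remark \ref{rows} shows that some such restriction is unavoidable.

Other recent work treats the problem without errors. It includes order-optimal bounds for incoherent matrices \cite{hariri,yan}, thresholds at fixed rank \cite{ht}, and connectivity and degree conditions \cite{gjjv}. For the related problem of graph rigidity in growing dimension, the parameter count is known to be sharp for sparse random graphs \cite{pp}, and sharp up to a constant factor for spectral expanders \cite{klm}. Here the count must be attained simultaneously by all the subpatterns that an adversary can leave intact. We know of no earlier result of this kind.

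Section II fixes the model, and Section III gives deterministic conditions for recovery. Sections IV and V treat wide matrices and general aspect ratios. Section VI contains the lower bound and a comparison with \eqref{old}. Section VII deals with unknown rank, and Section VIII concludes.

\section{Model and Notations}

Let $1\le r<d\le N$ and $\X=\U\V$, where $\U\in\R^{d\times r}$ and $\V=[v_1,\dots,v_N]\in\R^{r\times N}$. A collection of real numbers is \emph{generic} if it is algebraically independent over $\mathbb Q$; almost every collection is. A pattern is a set $H\subseteq[d]\times[N]$. We write $H_j\subseteq[d]$ for its $j$th column, $H_P=\bigcup_{j\in P}H_j$, and $\X_H$ for the entries of $\X$ on $H$.

A pattern is \emph{$(g,f)$-sparse} if it has at most $g$ elements per column and at most $f$ per row. We observe $(\X+\W)_\Omega$, where $\W$ is supported on an unknown $(g,f)$-sparse subset of $\Omega$. A matrix \emph{fits} if it agrees with the observations outside some $(g,f)$-sparse set.

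\begin{definition}
The pattern $\Omega$ corrects \emph{generic noise} if $\X$ is the only fitting matrix of rank at most $r$ whenever the entries of $\U,\V$ and the nonzero entries of $\W$ are jointly generic. It corrects \emph{arbitrary noise} if the same holds for all generic $(\U,\V)$ and all $\W$.
\end{definition}

In both cases the positions of the errors are worst-case. Put $\kappa=1$ for generic noise and $\kappa=2$ for arbitrary noise. A \emph{residual pattern} is obtained from $\Omega$ by removing a $(\kappa g,\kappa f)$-sparse set.

In the probabilistic results, the $\Omega_j$ are independent uniformly random $l$-subsets of $[d]$, and
\begin{gather*}
p=l/d,\qquad k=pN,\qquad t=l-r-\kappa g,\\
\alpha=\kappa g/l,\qquad \beta=\max\{\alpha,\kappa f/k\}.
\end{gather*}
Thus $k$ is the expected number of samples in a row. Logarithms are natural.

\begin{remark}\label{rows}
Suppose that $g\ge1$ and the rows are unrestricted. If $\W$ is supported in the first row, every matrix obtained by rescaling the first row of $\X$ fits. Hence \cite[Theorem 6]{aaw}, which has no row condition, cannot hold for every placement of the noise.
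\end{remark}

\section{Deterministic Sampling Conditions with Noisy Entries}

We first collect some linear algebra. It is stated for $\nu$ rows and rank $a$, because Section V applies it to blocks of the matrix. For generic $\U\in\R^{\nu\times a}$ and $A\subseteq[\nu]$ with $|A|\ge a$, let
\[
E_A=\{w\in\R^\nu:\ \operatorname{supp}w\subseteq A,\ w^T\U=0\},
\]
and let $E=E_{[\nu]}$. Then $\dim E_A=|A|-a$. The next lemma is \cite[Theorem 1.15]{bgm}, applied to a matrix with kernel $\col\U$ and to the complements of the sets, after passing to annihilators. See also \cite{whiteley}.

\begin{lemma}\label{partition}
For generic $\U$ and sets $A_1,\dots,A_n$ of size at least $a$,
\[
\dim\sum_jE_{A_j}=\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(\Big|\bigcup_{j\in P}A_j\Big|-a\Big),
\]
where $\mathcal P$ ranges over the partitions of $[n]$.
\end{lemma}

Following \cite{knn}, a $\nu\times N$ pattern $G$ is \emph{$(a,b)$-rigid} if the map
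\begin{equation}\label{jac}
(\dot\U,\dot\V)\longmapsto(\dot\U\V+\U\dot\V)_G
\end{equation}
on $\R^{\nu\times b}\times\R^{a\times N}$ has kernel of dimension at most $ab$ for some, and hence for generic, $\U\in\R^{\nu\times a}$ and $\V\in\R^{b\times N}$. The generic kernel then consists of the pairs $(\U\M,-\M\V)$.

We say \emph{rigid} for $(r,r)$-rigid. By the Jacobian criterion, a $d\times N$ pattern $H$ is rigid exactly when $\X_H$ has transcendence degree $r(d+N-r)$ for generic $(\U,\V)$. This number is the dimension of the variety of matrices of rank at most $r$, so no such matrix has more algebraically independent entries.

\begin{lemma}\label{span}
Let $\U$ be generic and $|G_j|\ge a$ for all $j$. If $\sum_jE_{G_j}\otimes v_j=E\otimes\R^b$ for some $\V$, then $G$ is $(a,b)$-rigid.
\end{lemma}
\begin{proof}
A kernel element of \eqref{jac} satisfies $w^T\dot\U v_j=0$ for all $w\in E_{G_j}$. Hence $w^T\dot\U=0$ for all $w\in E$, so $\dot\U=\U\M$. Any $a$ rows of $\U$ are independent, which forces $\dot\V=-\M\V$.
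\end{proof}

The following criterion is a variant of \cite[Theorem 1]{tsakiris}.

\begin{lemma}\label{groups}
Let $|H_j|\ge r$ for all $j$. Suppose there are $r$ disjoint groups of $n$ columns such that every nonempty subset $P$ of a group satisfies
\begin{equation}\label{hall}
|H_P|\ge r+(d-r)|P|/n .
\end{equation}
Then $H$ is rigid.
\end{lemma}
\begin{proof}
By Lemma \ref{partition}, the spaces $E_{H_j}$ of each group span $E$. Apply Lemma \ref{span}, taking $v_j$ to be the $i$th unit vector on the $i$th group.
\end{proof}

\begin{definition}
A pattern is \emph{redundant} if each column has at least $r+1$ elements and deleting any one column leaves a rigid $d\times(N-1)$ pattern.
\end{definition}

The principle that redundancy yields uniqueness comes from rigidity theory \cite{jjt}, \cite[Lemma 1.5]{gjjv}. We need a version that deletes only columns. Ranging over all possible noise supports is the idea of \cite{aaw}.

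\begin{theorem}[Deterministic Robust Recovery]\label{det}
If every residual pattern is redundant, then $\Omega$ corrects the noise.
\end{theorem}
\begin{proof}
We first show that a matrix $\X'$ of rank at most $r$ that agrees with $\X$ on a redundant pattern $H$ equals $\X$. Fix $j$. Let $F$ be the field of real numbers algebraic over the entries of $\U$ and of the $v_i$ with $i\ne j$. Outside column $j$, the entries of $\X'$ on $H$ already have the largest possible transcendence degree, $r(d+N-1-r)$. So the submatrix of $\X'$ without column $j$ has rank exactly $r$, and all its entries lie in $F$. Hence $\col\X'$ is defined over $F$.

If $w\in F^d$ is supported on $H_j$ and orthogonal to $\col\X'$, then $w^T\U v_j=0$. The entries of $v_j$ are algebraically independent over $F$, so $w\in E_{H_j}$. These vectors $w$ span a space of dimension at least $|H_j|-r$. Therefore $\col\X'\perp E_{H_j}$, and this holds for every $j$.

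Thus any $x\in\col\X'$ agrees on each $H_j$ with some vector of $\col\U$. For any $y\in\R^r$, the matrix $\dot\U=xy^T$ then extends to a kernel element of \eqref{jac}, and rigidity gives $x\in\col\U$. So $\col\X'=\col\U$, and $|H_j|\ge r$ gives $\X'=\X$.

Now let $\X'$ be a fitting matrix of rank at most $r$. For arbitrary noise, $\X'$ agrees with $\X$ on a residual pattern, and we are done.

For generic noise, $\X'$ agrees with $\X+\W$ on a residual pattern $H$, and it suffices to show $\W_H=0$. Suppose $W_{ij}\ne0$ with $(i,j)\in H$. The pattern $H\setminus\{(i,j)\}$ is rigid, because its other columns form a rigid pattern and column $j$ retains $r$ elements. Choose $r(d+N-r)$ of its positions at which the entries of $\X$ are algebraically independent. The entries of $\X+\W$ there are also independent, as one sees by setting the noise variables to zero in a polynomial relation. They do not involve $W_{ij}$. Adding position $(i,j)$ gives $r(d+N-r)+1$ independent entries of $\X'$, which is impossible.
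\end{proof}

\section{Sampling Conditions for Wide Matrices}

We now verify the condition of Theorem \ref{det} for random patterns. The difficulty is that \eqref{hall} may leave no slack at all, and the groups must be chosen after the adversary has acted.

\begin{theorem}[Probabilistic Recovery for Wide Matrices]\label{wide}
For each $\epsilon\in(0,1)$ there is $C$ with the following property. Assume
\begin{equation}\label{side}
l\ge C,\quad k\ge C(r\log l+\log d),\quad \alpha+\beta+\tfrac rd\le1-\epsilon .
\end{equation}
If $t\ge1$ and
\begin{equation}\label{count}
N>r\lceil(d-r)/t\rceil ,
\end{equation}
then with probability at least $1-1/d$ every residual pattern is redundant, and so $\Omega$ corrects the noise.
\end{theorem}
\begin{proof}
Put $\eta=\epsilon/5$, $n=\lfloor(N-1)/r\rfloor$, $\tau=(d-r)/n$ and $\mu=pn$. Then
\[
\tau\le t,\quad \tau\le l/\mu,\quad N\le2rn,\quad k/r-1\le\mu\le k/r .
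\]
Taking $C$ large makes $d$, $l$ and $\mu$ as large as needed in terms of $\epsilon$.

Write $\omega(A,Q)=|\Omega\cap(A\times Q)|$. Chernoff's bound holds for sampling without replacement \cite{hoeffding}. It gives $c=c(\eta)\in(0,1)$ such that, if $\omega(A,Q)$ has mean at most $zM$ with $0<z\le1$, then
\begin{equation}\label{tail}
\Pr[\omega(A,Q)\ge(z+\eta)M]\le(z/e)^{cM}.
\end{equation}
Indeed, the Chernoff exponent $(z+\eta)\log(1+\eta/z)-\eta$ is positive on $(0,1]$ and asymptotic to $\eta\log(1/z)$ at $0$.

\emph{Step 1: properties of $\Omega$.} We claim that each of the following fails with probability at most $2d^{-2}$.

(A1) Every row has at least $(1-\eta)k$ samples.

(A2) For every residual $H$ and nonempty $P\subseteq[N]$,
\[
|H_P|\ge\min\{r+\tau|P|,\ (1-\alpha-\eta)d\}.
\]

(A3) If $B\subseteq[d]$, $z=|B|/(d-r)\in(0,1]$ and $|Q|\le zn$, then $\omega(B,Q)<(z+\eta)\mu|B|$.

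Property (A1) follows from Chernoff's bound and $k\ge C\log d$.

Suppose (A2) fails, and put $A=H_P$, $u=|A|$, $x=u/d$ and $s=|P|$. Then
\[
r+t=(1-\alpha)l\le u<r+\tau s,
\]
so $s\ge2$. Let $s_0=\lceil8/c\rceil$.

First take $s\ge s_0$. We have $\omega(A,P)\ge(1-\alpha)ls\ge(x+\eta)ls$. For fixed $A,P$ this has probability at most $(x/e)^{cls}$. Since $u\le l+ls/\mu\le cls/4$, there are at most $(e/x)^{cls/4}$ choices of $A$. Also
\[
s>\frac{u-r}{\tau}\ge\frac{u}{(r+1)\tau}\ge\frac{xn}{l},
\]
so there are at most $(eN/s)^s\le(2el^2/x)^s\le(e/x)^{cls/4}$ choices of $P$. The pair $(u,s)$ therefore contributes at most
\[
(x/e)^{cls/2}\le (u/(ed))^ue^{-s}.
\]
The function $(u/(ed))^u$ decreases on $[1,d]$, and $u\ge l/2\ge5$. Hence the sum over $(u,s)$ is at most $d^{-2}$.

Next take $2\le s<s_0$. Then $(1-\alpha)l\le u<r+\eta l$, and \eqref{side} gives
\[
(1-\alpha-\eta)p\le r/d\le(1-\alpha-\eta)(1-\alpha-2\eta).
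\]
Two distinct columns $j,j'\in P$ thus satisfy
\[
|\Omega_j\cap\Omega_{j'}|\ge2(1-\alpha)l-u\ge(1-\alpha-\eta)l\ge(p+\eta)l .
\]
This case also requires $1<s_0\tau$, and so $N\le2s_0d^2$. Apply \eqref{tail} conditionally on $\Omega_j$. Such a pair of columns exists with probability at most
\[
N^2(l/(ed))^{cl}\le4s_0^2d^4(s_0/d)^8\le d^{-2}.
\]

For (A3), fix $u=|B|$ and put $M=\mu u$. Since $d-r\ge\epsilon d$, we have $zn\le M/(\epsilon l)$. As $\mu$ and $l$ are large, the number of pairs $(B,Q)$ is at most
\[
(e/(\epsilon z))^{u}\,(2el/z)^{zn}\le(e/z)^{cM/2}.
\]
By \eqref{tail}, size $u$ contributes at most $(z/e)^{c\mu u/2}\le(\epsilon d)^{-c\mu/2}$. Summing over $u$ proves the claim. From now on $\Omega$ is fixed and satisfies (A1)--(A3).

\emph{Step 2: forming groups.} Let $H$ be residual. Delete any prescribed column, and then at most $r-1$ more so that $rn$ columns remain. By (A1) and $r\le\eta k$, we can mark $\lceil(1-\beta-2\eta)k\rceil\le k$ remaining elements of $H$ in every row.

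Arrange the columns in $n$ batches of size $r$. Assign each batch to the $r$ groups by an independent uniformly random bijection. The number of marks of a given row in a given group is a sum of independent Bernoulli variables. Call a row bad if this number is below $(1-\beta-3\eta)k/r$ for some group.

A row is bad with probability at most $re^{-\eta^2k/(2r)}$. This event depends on at most $k$ batches, each of which meets at most $rl$ rows. Since $k/r\ge C\log l$,
\[
e\cdot krl\cdot re^{-\eta^2k/(2r)}\le e\,l^4\,(k/r)\,e^{-\eta^2k/(2r)}\le1 .
\]
By the Lov\'asz local lemma \cite{as}, some assignment has no bad row.

\emph{Step 3: verifying \eqref{hall}.} Suppose a nonempty subset $P$ of a group $J$ has $|H_P|<r+\tau|P|$. Put $B=[d]\setminus H_P$, $Q=J\setminus P$ and $z=|B|/(d-r)$. Then $|B|>\tau|Q|$, so $z>0$ and $|Q|<zn$. By (A2) and \eqref{side},
\[
z\le\frac{\alpha+\eta}{1-r/d}\le1-\beta-4\eta .
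\]
All marks in $B\times J$ lie in $B\times Q$, so
\[
\omega(B,Q)\ge(1-\beta-3\eta)\mu|B|\ge(z+\eta)\mu|B| .
\]
This contradicts (A3). By Lemma \ref{groups}, $H$ without the prescribed column is rigid. Every column has at least $r+t>r$ elements, so $H$ is redundant.
\end{proof}

\section{Sampling Conditions for General Aspect Ratios}

For a square matrix near the threshold, $k/r$ is bounded, and the random groups above no longer cover every row. This section uses a different argument, based on two lemmas.

Let $\U\in\R^{\nu\times a}$ be generic, and let $K\supseteq\col\U$ be a subspace of dimension $a+m$. Write $K|_A$ for its projection to the coordinates in $A$. A \emph{cluster} of $K$ is a maximal set $A$ with $|A|>a$ and $\dim K|_A=a$.

\begin{lemma}\label{clusters}
The clusters of $K$ satisfy $\sum_A(|A|-a)\le\nu-a-m$.
\end{lemma}
\begin{proof}
The condition $\dim K|_A=a$ means $E_A\subseteq K^\perp$. Apply Lemma \ref{partition} to the clusters, and let $A_P$ be the unions over the parts of an optimal partition. The inclusion $\sum_AE_A\subseteq\sum_PE_{A_P}$ is an equality by dimension. Hence $E_{A_P}\subseteq K^\perp$, and by maximality every part is a singleton. So $\sum_A(|A|-a)=\dim\sum_AE_A\le\dim K^\perp$.
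\end{proof}

The second lemma adapts the stationarity argument for secant varieties of \AA dlandsvik \cite{adl} and of Blomenhofer and Casarotti \cite{bc}.

\begin{lemma}\label{stationary}
Let $b,T\ge1$, and let $E_1,\dots,E_N$ be subspaces of dimension at most $T$ of a finite-dimensional real space $E$. Suppose every subspace $Z\subseteq E$ satisfies
\[
\sum_j\dim\big((E_j+Z)/Z\big)\ge(b+T)\dim(E/Z).
\]
Then $\sum_jE_j\otimes v_j=E\otimes\R^b$ for almost all $\V\in\R^{b\times N}$.
\end{lemma}
\begin{proof}
We use induction on $\dim E$; the hypothesis passes to quotients. For $y_1,\dots,y_s\in\R^N$, consider the tuples $(w_i)\in\bigoplus_iE_i$ with $\sum_iy_h(i)w_i=0$ for all $h\le s$. Let $D_j(y_1,\dots,y_s)$ be the space of their $j$th components. Its dimension takes one value $\sigma_j(s)\le T$ almost everywhere, and $\sigma_j$ is nonincreasing.

If $\sigma_j(b+T)=0$ for all $j$, the corresponding map $\bigoplus_iE_i\to E\otimes\R^{b+T}$ is injective. It is then surjective, by the hypothesis for $Z=0$. Projecting to $E\otimes\R^b$ finishes this case.

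Otherwise $\sigma_j(s)=\sigma_j(s+1)>0$ for some $j$ and some $s\ge b$. By inclusion and equality of dimensions, almost everywhere
\begin{align*}
D_j(y_1,\dots,y_s)&=D_j(y_1,\dots,y_{s+1})\\&=D_j(y_2,\dots,y_{s+1}).
\end{align*}
Repeating this $s$ times replaces all the arguments. By Fubini's theorem, $D_j(y_1,\dots,y_s)$ is almost everywhere one fixed nonzero subspace. Choose $z\ne0$ in it.

Since $s\ge b$, we get $z\otimes v_j\in\sum_{i\ne j}E_i\otimes v_i$ for almost all $\V$. This sum does not depend on $v_j$, so it contains $z\otimes\R^b$ for almost all $\V$. Now apply induction to $E/\R z$.
\end{proof}

\begin{theorem}[Probabilistic Recovery at Every Aspect Ratio]\label{square}
Fix $\epsilon\in(0,1)$ and let $d$ be sufficiently large. Assume $\log^{34}d\le r\le d/\log^{34}d$, $\alpha+\beta\le1-\epsilon$, and
\begin{equation}\label{count2}
Nt\ge(1+\epsilon)\frac{1-\alpha}{1-\beta}\,rd .
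\end{equation}
Then with probability at least $1-1/d$ every residual pattern is redundant, and so $\Omega$ corrects the noise.
\end{theorem}
\begin{proof}
Asymptotic notation refers to $d\to\infty$ with $\epsilon$ fixed. Put $\Lambda=\log d$, $q=\lceil\Lambda^{11}\rceil$ and $\rho=t/(r+t)$. Then $q^3\le r\le d/q^3$, and \eqref{count2} reads
\[
(1-\beta)k\rho\ge(1+\epsilon)r.
\]
If $k\ge r\Lambda^2$, Theorem \ref{wide} applies with $\epsilon/2$, because $r\lceil(d-r)/t\rceil\le N/(1+\epsilon)+r<N$. We may therefore assume
\[
r<l\le k<r\Lambda^2,\qquad \rho\ge\Lambda^{-2},\qquad N\le d\Lambda^2 .
\]

\emph{Step 1: properties of $\Omega$.} The following hold together with probability at least $1-1/d$.

(B1) Every row has between $k-\Lambda\sqrt k$ and $2k$ samples.

(B2) Any two rows are sampled together in at most $\lambda=2pk+\Lambda^2=O(r\Lambda^4/q^3)$ columns.

(B3) For every nonempty $A\subseteq[d]$, fewer than $|A|$ columns satisfy $|\Omega_j\cap A|\ge\max\{(1+\epsilon/2)p|A|,\Lambda^2\}$.

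The first two follow from Chernoff's bound. In (B3), each column qualifies with probability at most $e^{-c'\Lambda^2}$ for some $c'=c'(\epsilon)>0$. So (B3) fails with probability at most $\sum_{u\ge1}(dNe^{-c'\Lambda^2})^u=o(1/d)$.

Fix such an $\Omega$, and let $H$ be a residual pattern with one column deleted. We must show that $H$ is rigid. By (B1), each row of $H$ has at least $k_0$ elements, where
\begin{equation}\label{degree}
k_0\ge k_0\rho\ge(1+\epsilon-o(1))r .
\end{equation}

\emph{Step 2: splitting the rows.} Write $r=a_1+\dots+a_L$ with integers $a_s\in[q,2q]$. Put each row independently in block $R_s$ with probability $a_s/r$. By Chernoff's bound and a union bound over at most $d^3$ events, some outcome satisfies, for all $s$ and $j$,
\begin{align*}
|R_s|&=(1\pm q^{-1/3})\,a_sd/r,\\
|H_j\cap R_s|&=(1\pm q^{-1/3})\,a_s|H_j|/r .
\end{align*}
It suffices to show that the restriction of $H$ to each $R_s$ is $(a_s,r)$-rigid. Indeed, take $\U$ block diagonal with generic blocks, and $\V$ generic. Then \eqref{jac} is a direct sum, and its kernel has dimension at most $\sum_sa_sr=r^2$.

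Fix a block $R$ with rank parameter $a$. Put $\nu=|R|$, $G_j=H_j\cap R$ and $t_j=|G_j|-a$. Then
\begin{equation}\label{block}
\begin{gathered}
\nu\le3qd/r,\qquad p\nu\le3q\Lambda^2,\qquad|G_j|\le3q\Lambda^2,\\
t_j/|G_j|\ge\rho-2q^{-1/3}=(1-o(1))\rho,\qquad t_j\ge\Lambda^8 .
\end{gathered}
\end{equation}

Choose $\U\in\R^{\nu\times a}$ with independent standard Gaussian entries, and let $\Pi_j$ be the orthogonal projection onto $E_{G_j}$. This is a uniformly random $t_j$-dimensional subspace of $\R^{G_j}$. For $i\in G_j$, the entry $(\Pi_j)_{ii}$ thus has the law of $\chi^2_{t_j}/(\chi^2_{t_j}+\chi^2_a)$, with independent summands. By chi-square concentration and a union bound, we can fix a generic $\U$ for which all these entries are at least $(1-o(1))\rho$.

We claim that every $K\supseteq\col\U$ of dimension $a+m$ satisfies
\begin{equation}\label{goal}
\Delta(K):=\sum_j\big(\dim K|_{G_j}-a\big)\ge(1+\epsilon/4)rm .
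\end{equation}
For $Z=K^\perp$, the $j$th term equals $\dim((E_{G_j}+Z)/Z)$, and $m=\dim(E/Z)$. Also $\max_jt_j\le\epsilon r/4$. So \eqref{goal}, with Lemmas \ref{stationary} and \ref{span}, will complete the proof. Suppose that $K$ violates \eqref{goal}; then $m\ge1$.

\emph{Step 3: $m$ is small.} We use a diagonal-dominance estimate of the kind used for design matrices \cite{bdwy}. Let $\M=\sum_j\Pi_j$. By \eqref{degree}, its diagonal entries are at least $(1+\epsilon/2)r$. By (B2), Cauchy--Schwarz and (B1),
\[
\sum_{i\ne i'}M_{ii'}^2\le\lambda\sum_j\|\Pi_j\|_F^2=\lambda\sum_jt_j\le2\lambda k\nu .
\]
Let $\Pi$ be the orthogonal projection onto the $m$-dimensional space $K\cap E$. Then
\[
\tr(\Pi_j\Pi)\le\operatorname{rank}(\Pi_j\Pi)=\dim K|_{G_j}-a,
\]
and so
\[
\Delta(K)\ge\tr(\M\Pi)\ge(1+\epsilon/2)rm-\sqrt{2\lambda k\nu m}.
\]
Since \eqref{goal} fails, it follows that
\begin{equation}\label{small}
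m=O(\lambda k\nu/r^2)=O(\Lambda^6\nu/q^3).
\end{equation}

\emph{Step 4: one cluster contains almost all rows.} The terms of $\Delta(K)$ are nonnegative integers. Hence $G_j$ lies in a cluster for all but at most $2rm$ columns.

Call a cluster $A$ small if $|A|\le(\nu+a)/2$. In that case $p|A|\le(1+o(1))al/(2r)$. On the other hand, $\alpha\le(1-\epsilon)/2$ gives $|G_j|\ge(1+\epsilon-o(1))al/(2r)$. By (B3), a small cluster $A$ contains $G_j$ for fewer than $|A|$ columns. If it contains any $G_j$, then \eqref{block} gives $|A|-a\ge|A|/(2\Lambda^2)$. So it contains $G_j$ for at most $2\Lambda^2(|A|-a)$ columns.

If all clusters were small, Lemma \ref{clusters}, \eqref{block} and \eqref{small} would give $N-1\le2rm+2\Lambda^2\nu=o(d)$, which is false. Let $A_0$ be a cluster that is not small, and put $B=R\setminus A_0$. By Lemma \ref{clusters}, the other clusters satisfy
\[
\sum_{A\ne A_0}(|A|-a)\le|B|<(\nu-a)/2,
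\]
so they are all small.

Therefore at most $2rm+2\Lambda^2|B|$ of the sets $G_j$ meet $B$. Counting the elements of $H$ in the rows of $B$ gives
\[
r|B|\le3q\Lambda^2\,(2rm+2\Lambda^2|B|).
\]
Since $r\ge q^3$, we obtain $|B|=O(q\Lambda^2m)$. By \eqref{block} and \eqref{small}, $p|B|=O(\Lambda^{10}/q)=o(1)$.

\emph{Step 5: the contradiction.} The vectors of $K$ that vanish on $A_0$ form a space $K_0$ of dimension $m$. Choose $B_0\subseteq B$ with $|B_0|=m$ and $K_0|_{B_0}=\R^{B_0}$.

By (B3), fewer than $|B|$ columns have $|G_j\cap B|\ge\Lambda^2$. Their sets $G_j$ have total size $O(q^2\Lambda^4m)=o(rm)$. Every other column has $|G_j\cap A_0|\ge a$, because $t_j\ge\Lambda^8$. For such a column,
\begin{align*}
\dim K|_{G_j}&\ge\dim K|_{G_j\cap A_0}+\dim K_0|_{G_j}\\&\ge a+|G_j\cap B_0| .
\end{align*}
Summing and using \eqref{degree}, we get
\[
\Delta(K)\ge k_0m-o(rm)\ge(1+\epsilon-o(1))rm .
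\]
This contradicts the choice of $K$ and proves \eqref{goal}.
\end{proof}

\section{Necessary Conditions and Comparison of Bounds}

The lower bound is a dimension count. Its assumption on $\beta$ ensures that the row budget lets the adversary use the full budget of every column.

\begin{theorem}[Necessary Number of Samples]\label{converse}
Assume $\kappa g\le l$, $k\ge\log d$ and $\beta\ge\alpha+3\sqrt{(\log d)/k}$. If $Nt<r(d-r)$, then with probability at least $1-1/d$ the pattern $\Omega$ does not correct the noise. For generic noise with $g\ge1$, the same holds when $Nt=r(d-r)$.
\end{theorem}
\begin{proof}
Form $S$ by choosing $\kappa g$ random elements of each $\Omega_j$. Its row counts are binomial with mean $\alpha k$. By Bernstein's inequality, $S$ is $(\kappa g,\kappa f)$-sparse with probability at least $1-d\cdot d^{-9/4}$. Put $H=\Omega\setminus S$, so that $|H|=N(r+t)$.

Suppose $H$ is not rigid, as must happen if $Nt<r(d-r)$. The constant rank theorem gives $\X'\ne\X$ of rank $r$ with $\X'_H=\X_H$. If $\kappa=1$, then $\X'$ fits when $\W=0$.

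If $\kappa=2$, pair up the elements of $S$ within each row and within each column, leaving at most one over in each. The pairs form paths and even cycles. A proper two-coloring therefore splits $S$ into two $(g,f)$-sparse sets. Let $\W$ equal $\X'-\X$ on one of them and zero elsewhere. Again $\X'$ fits.

Finally, suppose $\kappa=1$, $g\ge1$, $Nt=r(d-r)$ and $H$ is rigid. Then \eqref{jac} is onto $\R^H$, so every small perturbation of $\X_H$ has a rank-$r$ completion. Let $\W$ have a single small generic entry in $H$. A completion of $(\X+\W)_H$ fits and differs from $\X$.
\end{proof}

Where Theorems \ref{wide} and \ref{converse} both apply, they locate the threshold in $N$ to within $r$ columns. If moreover the noise is generic, $g\ge1$ and $t$ divides $d-r$, the exact condition for recovery is
\[
N(l-r-g)>r(d-r).
\]
Theorems \ref{square} and \ref{converse} give \eqref{capacity} for fixed $\gamma=g/l<1/(2\kappa)$, whenever $3\sqrt{(\log d)/k}\le\beta-\alpha=o(1)$.

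To compare with \eqref{old}, let $N>r(d-r)$, which includes the range for unique recovery in \cite{aaw}. Then \eqref{count} holds for every $t\ge1$. Since $k\ge\epsilon rl$, the first two conditions in \eqref{side} follow from $l\ge C'$ and $k\ge C'\log d$, for a constant $C'(\epsilon)$. The requirement on each column becomes
\[
l\ge r+g+1,\qquad\text{or}\qquad l\ge r+2g+1
\]
for arbitrary noise. In contrast, \eqref{old} forces both $l>2r$ and $l>61(g+1)$, and it concerns generic noise only.

\begin{remark}
The limiting fractions $1/2$ and $1/4$ cannot be raised. Multiply half of the rows of $\X$ by $2$ and half of its columns by $1/2$. This preserves the rank and changes only two of the four blocks. Suppose $\kappa g/l$ and $\kappa f/k$ exceed $1/2+\epsilon$ and $l/\log N\to\infty$. By Chernoff's bound, the changed samples are $(\kappa g,\kappa f)$-sparse with probability tending to one. Recovery then fails as in the proof of Theorem \ref{converse}.
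\end{remark}

\section{Sampling Conditions for Unknown Rank}

The same patterns allow the rank to be read from the corrupted samples.

\begin{theorem}[Rank Determination]
Suppose the hypotheses of Theorem \ref{wide} hold with $r^*$ in place of $r$, and let the data have rank $r$. With probability at least $1-1/d$, the following holds for every generic $\X$ and every noise of the given type.

(i) If $r\le r^*$, then $\X$ is the unique fitting matrix of least rank.

(ii) If $r>r^*$, then no matrix of rank at most $r^*$ fits.
\end{theorem}
\begin{proof}
The hypotheses of Theorem \ref{wide} persist when the rank is lowered, which gives (i).

For (ii), all residual patterns are redundant in rank $r^*$. A fitting matrix agrees on some residual $H$ with $\X+\W$ if $\kappa=1$, and with $\X$ if $\kappa=2$. These entries are polynomials in generic parameters. As $r>r^*$, the parameters can be specialized to give a generic rank-$r^*$ matrix plus one generic error in $H$. By the proof of Theorem \ref{det}, the specialized entries on $H$ have transcendence degree greater than $r^*(d+N-r^*)$. Specialization cannot increase transcendence degree, so the fitting matrix has rank greater than $r^*$.
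\end{proof}

\section{Conclusions}

In the ranges covered by Theorems \ref{wide} and \ref{square}, random patterns attain the parameter count even when a constant fraction of every row and column is corrupted at positions chosen after sampling. The results concern identifiability and supply no efficient decoder, and the constant $C$ has not been optimized. Very small $l$, and the threshold for nearly square matrices with rank outside the range of Theorem \ref{square}, are not treated. It also remains to decide whether the ceiling in \eqref{count} can be removed.

\begin{thebibliography}{99}
\bibitem{chen} Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, ``Low-rank matrix recovery from errors and erasures,'' arXiv:1104.0354.
\bibitem{cgj} Y. Cherapanamjeri, K. Gupta, and P. Jain, ``Nearly-optimal robust matrix completion,'' arXiv:1606.07315.
\bibitem{pbn} D. L. Pimentel-Alarc\'on, N. Boston, and R. D. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' arXiv:1503.02596v3.
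\bibitem{tsakiris} M. C. Tsakiris, ``Low-rank matrix completion theory via Pl\"ucker coordinates,'' arXiv:2004.12430.
\bibitem{aaw} M. Ashraphijuo, V. Aggarwal, and X. Wang, ``On deterministic sampling patterns for robust low-rank matrix completion,'' arXiv:1712.01628.
\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571.
\bibitem{yan} H. Yan \emph{et al.}, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894.
\bibitem{ht} H. Hamaguchi and S. Tanigawa, ``Sample complexity of low-rank tensor recovery from uniformly random entries,'' preprint, 2024.
\bibitem{gjjv} D. Garamv\"olgyi, B. Jackson, T. Jord\'an, and S. Vill\'anyi, ``Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs,'' arXiv:2511.00298.
\bibitem{pp} Y. Peled and N. Peleg, ``On the rigidity of random graphs in high-dimensional spaces,'' preprint, 2024.
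\bibitem{klm} M. Krivelevich, A. Lew, and P. Michaeli, ``Rigidity of expanders and pseudorandom graphs,'' arXiv:2608.21058.
\bibitem{bgm} J. Brakensiek, S. Gopi, and V. Makam, ``Generic Reed-Solomon codes achieve list-decoding capacity,'' in \emph{Proc. STOC}, 2023; arXiv:2206.05256.
\bibitem{whiteley} W. Whiteley, ``A matroid on hypergraphs, with applications in scene analysis and geometry,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\bibitem{knn} G. Kalai, E. Nevo, and I. Novik, ``Bipartite rigidity,'' arXiv:1312.0209.
\bibitem{jjt} B. Jackson, T. Jord\'an, and S. Tanigawa, ``Unique low rank completability of partially filled matrices,'' \emph{J. Combin. Theory Ser. B}, vol. 121, 2016.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
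\bibitem{adl} B. \AA dlandsvik, ``Joins and higher secant varieties,'' \emph{Math. Scand.}, vol. 61, 1987.
\bibitem{bc} A. T. Blomenhofer and A. Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335.
\bibitem{bdwy} B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, ``Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes,'' in \emph{Proc. STOC}, 2011.
\end{thebibliography}

\end{document}
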